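# Exactness of reduced hybrid systems that jump from oscillating boundary layer manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a reduced system that jumps from the boundary layer manifold can be made smaller when the fast state keeps oscillating on that manifold. We consider real analytic systems with periodic jumps and an exponentially attracting fast torus. The torus may have any dimension if the slow state flows autonomously and the fast equations have no drift terms; otherwise it must be a cycle. First, we prove that every reduced solution, together with the phases at which it jumps, is a finite-horizon limit of true solutions if and only if the phase advances between jumps satisfy no integer relation. In that case, random initial states with a density yield asymptotically independent, uniform phases. Second, under the same condition, uniform global asymptotic stability of the reduced system is necessary and sufficient for semi-global practical asymptotic stability in the $\mathcal{KL}$ sense. Finally, under a twist condition on a compact set, we approximately realize any rule for choosing the phases, for as long as the jumps occur in that set.

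## 1 Introduction

Singular perturbation theory replaces a model with several time scales by a reduced model of its slow states. If the reduced model contains every limit of true solutions, it gives sufficient conditions for stability. If it contains nothing else, it also gives necessary ones. The second property is in doubt when the reduced model is set-valued, since a deterministic system may be unable to make all the choices that an inclusion allows.

For hybrid systems, the reduced jump map is usually set-valued. In [13], the slow state may jump with any admissible value of the fast state. In [15], the reduced flow is sharpened by averaging, while the jumps are treated as in [13]; see also [11]. Krilašević and Grammatico [9] observed that, when jumps are well separated, it suffices to keep the jumps that start on the boundary layer manifold. A similar reduced map is used for two-timescale simulations in [5]. These results pass from the reduced system to the full one. A converse is known for linear impulsive switched systems with a dwell time and Hurwitz fast dynamics [8], where the fast state settles at a point.

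In [9], however, the fast state need not settle. In the example given there, unicycles reach their reference positions and keep turning. If a controller reads such a rotating state, the reduced map of [9] lets it read an arbitrary phase at every jump. Can this freedom be removed, as averaging removes it from the flows?

Related questions have been studied for kicked oscillators. The anti-integrable limit produces orbits with prescribed itineraries [2], and shear turns kicked limit cycles into strange attractors [10], [14]. Stochastic limits are proved for standard maps with a large coefficient in [4] and for repeated passages through resonances in [6]. These works impose nondegeneracy conditions that make the phase dynamics expanding. To the best of our knowledge, no necessary and sufficient condition for the independence of successive phases was known.

*Contribution*: For analytic systems with periodic jumps, under Assumptions 1–3 below, we prove the following.

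- The reduced system with averaged flows and with all jumps from the manifold is exact if and only if a nonresonance condition holds (Theorem 1). No twist is required, and there may be more fast phases than slow states. The main tool is a Weyl-type criterion for nested oscillations (Lemma 1).
- Under nonresonance, stability of this reduced system is necessary as well as sufficient for practical stability (Theorem 2).
- Under a twist condition, prescribed phases can be followed for fixed $\varepsilon$ with no bound on the number of jumps (Theorem 3). We use this to give a system that is exponentially stable at every constant rotation rate, but has non-converging solutions for small $\varepsilon$ once the rate depends, however weakly, on the size of the slow state.

*Notation*: We write $\mathbb T=\mathbb R/\mathbb Z$ and $e(s)=\exp(2\pi i s)$. Norms and distances on tori are denoted by $|\cdot|$, and the distance to a set $\mathcal A$ by $|\cdot|_{\mathcal A}$. Analytic means real analytic. A map that is analytic in $(x,\varepsilon)$ need only be defined on a neighborhood of $\{\varepsilon=0\}$. Solutions are indexed by hybrid time $(t,j)$, and timers start at zero unless stated otherwise. We use the $\mathcal{KL}$ form of semi-global practical asymptotic stability (SGPAS), as in [13].

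**Definition 1 (SGPAS).** Consider a system with state $x$ and slow component $u\in\mathbb R^n$. A nonempty compact set $\mathcal A\subset\mathbb R^n$ is SGPAS with bound $\beta\in\mathcal{KL}$ if, for every compact set $K$ and $\delta>0$, there is $\varepsilon^*>0$ such that for $\varepsilon\in(0,\varepsilon^*)$ all maximal solutions with $x(0,0)\in K$ are complete and satisfy
$$|u(t,j)|_{\mathcal A}\le\beta(|u(0,0)|_{\mathcal A},t+j)+\delta. \tag{1}$$
For a system without $\varepsilon$, the set is uniformly globally asymptotically stable (UGAS) with bound $\beta$ if all solutions satisfy (1) with $\delta=0$.

## 2 Exact reduction of hybrid systems

### 2.1 Oscillating boundary layer dynamics

Let $x=(u,\theta,y)\in\mathcal X:=\mathbb R^n\times\mathbb T^d\times\mathbb R^{n'}$, where $n,d\ge1$ and $n'\ge0$. The fast state consists of the phases $\theta$ and the transversal coordinates $y$. For a fixed $\tau>0$, we consider the system $\mathcal H_\varepsilon$:
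$$\begin{aligned}
&\dot u=f(x),\quad \dot\theta=\tfrac1\varepsilon\Omega(u)+a(x),\quad \dot y=\tfrac1\varepsilon g(x)+b(x),\quad \dot v=\tfrac1\tau, &&\text{if } v\in[0,1],\\
&x^+=G(x),\quad v^+=0, &&\text{if } v=1.
\end{aligned}\tag{2}$$
We denote the $u$-component of $G$ by $G_1$. Every jump is $\tau$-regular in the sense of [9]. The boundary layer system is
$$\dot u=0,\qquad\dot\theta=\Omega(u),\qquad\dot y=g(x), \tag{3}$$
so $\theta$ plays the role of an asymptotic phase [7].

**Assumption 1.** The maps $f,a,b,g,\Omega,G$ are analytic.

**Assumption 2.** We have $g(u,\theta,0)=0$, and every maximal solution of (3) is complete and satisfies $y\to0$. With $E=\partial_yg(u,\theta,0)$, there is a $C^1$ positive definite matrix $P(u,\theta)$ such that $(\partial_\theta P)\Omega+E^\top P+PE\prec0$ everywhere.

Thus the boundary layer manifold is $\{y=0\}$. For a cycle, the matrix inequality says that the transversal Floquet multipliers lie in the open unit disc. Let $\bar f(u)=\int_{\mathbb T^d}f(u,\theta,0)\,d\theta$.

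**Assumption 3.** The flow $\varphi_t$ of $\bar f$ is forward complete, and one of the following holds:

(i) $d=1$ and $\Omega>0$;

(ii) $f$ depends only on $u$, $a=0$ and $b=0$.

Case (ii) includes sampled controllers, for which $f=0$. The reduced system $\mathcal H_{\rm r}$ has the same timer as (2), and
$$\dot u=\bar f(u),\qquad u^+\in G_{\rm r}(u):=\{G_1(u,\theta,0):\theta\in\mathbb T^d\}. \tag{4}$$
It combines the averaged flow of [15] with the jump map of [9]. A solution is specified by its initial state $\bar u_0$ and by phases $\vartheta_1,\vartheta_2,\dots\in\mathbb T^d$. Its state after the $k$-th jump is
$$\bar u_k=G_1(\varphi_\tau(\bar u_{k-1}),\vartheta_k,0). \tag{5}$$

For the solution of (2) with $x(0,0)=p$, let $\theta^\varepsilon_k(p)$ be the phase just before the $k$-th jump. For fixed $k$ and bounded $p$, it is defined for all small $\varepsilon$ (Lemma 2).

**Definition 2 (Exactness).** The reduced system is *exact* if, for all $N\ge1$, $p\in\mathcal X$ and $\vartheta_1,\dots,\vartheta_N\in\mathbb T^d$, there are initial states $p^\varepsilon$ such that $p^\varepsilon\to p$ and $\theta_k^\varepsilon(p^\varepsilon)\to\vartheta_k$ for all $k\le N$, as $\varepsilon\to0$.

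The slow states then converge uniformly, up to the $N$-th jump, to the reduced solution with these phases; see (A.7).

During an interval of flow that starts at $u$, the phase advances to leading order by $\Phi(u)/\varepsilon$, where
$$\Phi(u):=\int_0^\tau\Omega(\varphi_t(u))\,dt\in\mathbb R^d .$$

**Definition 3 (Resonance).** The system is *resonant* if there are $q\ge0$ and $m_0,\dots,m_q\in\mathbb Z^d$, not all zero, such that
$$\sum_{k=0}^q m_k\cdot\Phi(\bar u_k) \tag{6}$$
is a constant function of $(\bar u_0,\vartheta_1,\dots,\vartheta_q)$. Otherwise it is *nonresonant*.

This condition does not involve $a$, $b$, $g$ or the resets of the fast state.

**Theorem 1.** Let Assumptions 1–3 hold. Then $\mathcal H_{\rm r}$ is exact if and only if the system is nonresonant. Moreover:

(a) Suppose the system is nonresonant and $p$ is random with a density on $\mathcal X$. For every $N$, the vector $(p,\theta^\varepsilon_1(p),\dots,\theta^\varepsilon_N(p))$ converges in distribution to $(p,\vartheta_1,\dots,\vartheta_N)$, where the $\vartheta_k$ are uniform on $\mathbb T^d$ and independent of each other and of $p$.

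(b) Suppose the system is resonant. For every large $N$, the limits of $(\theta^{\varepsilon_j}_1(p_j),\dots,\theta^{\varepsilon_j}_N(p_j))$, over all sequences $\varepsilon_j\to0$ and all bounded sequences $p_j$, form a null set in $\mathbb T^{dN}$.

**Proof.** See Appendix A. ∎

Exactness concerns the phases as well as the slow states. If $G_1$ ignores $\theta$, the slow states follow (4) even in the resonant case. To test for nonresonance, define
$$\Sigma(u,\theta):=\Phi(G_1(u,\theta,0)).$$

**Proposition 1.** Let Assumptions 1–3 hold. Suppose that $(u,\theta)\mapsto G_1(u,\theta,0)$ has rank $n$ at some point, and that $\partial_\theta(m\cdot\Sigma)\not\equiv0$ for every $m\in\mathbb Z^d\setminus\{0\}$. Then the system is nonresonant.

**Proof.** Let (6) be constant, with $m_q\neq0$. If $q=0$, then $m_0\cdot\Sigma$ is constant, a contradiction. If $q\ge1$, differentiation in $\vartheta_q$ gives $\partial_\theta(m_q\cdot\Sigma)(u,\cdot)=0$ at all points $u=\varphi_\tau(\bar u_{q-1})$. These points cover a nonempty open set, because $\varphi_\tau$ is open and the rank condition holds on an open dense set. By analyticity the derivative vanishes identically, again a contradiction. ∎

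**Example 1.** In case (ii), let $n=1$, $f=0$ and $\Omega(u)=(u,u^2,\dots,u^d)$. If $G_1(u,\theta,0)$ depends on $\theta$ at all, Proposition 1 applies. One slow variable then makes the phases of all $d$ oscillators asymptotically independent at any finite number of jumps.

### 2.2 Necessity of reduced stability

**Theorem 2.** Let Assumptions 1–3 hold, let $\mathcal A$ be nonempty and compact, and let $\beta\in\mathcal{KL}$. If $\mathcal A$ is UGAS with bound $\beta$ for $\mathcal H_{\rm r}$, then it is SGPAS with bound $\beta$ for $\mathcal H_\varepsilon$. If the system is nonresonant, the converse also holds.

**Proof.** See Appendix B. ∎

The first implication is of the type proved in [9], [15]; the converse is the new part. For instance, suppose that $f=0$, $G_1(u,\theta,0)=M(\theta)u$ and the system is nonresonant. Then the origin is SGPAS if and only if the joint spectral radius of $\{M(\theta):\theta\in\mathbb T^d\}$ is less than one.

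### 2.3 Unbounded horizons

In [9], the convergence time may depend on $\varepsilon$. To rule out practical attractivity in that sense, we need solutions that misbehave forever for a fixed $\varepsilon$. They exist under a stronger condition.

**Assumption 4.** The set $K\subset\mathbb R^n$ is compact, and for each $u\in K$ the function $\det\partial_\theta\Sigma(u,\cdot)$ is not identically zero.

In the next theorem, solutions start with $v=1$, and $(u_k,\theta_k,y_k)$ is the state just before the $k$-th jump.

**Theorem 3.** Let Assumptions 1–4 hold and let $\delta>0$. There is $\varepsilon^*>0$ with the following property. Take any $\varepsilon\in(0,\varepsilon^*)$, any $u_1\in K$ and any functions $\kappa_1,\kappa_2,\ldots:K\to\mathbb T^d$. Then, for some $\theta_1$, the solution from $(u_1,\theta_1,0)$ satisfies
$$|u_k-\hat u_k|\le\delta,\qquad|\theta_k-\kappa_k(\hat u_k)|\le\delta,\qquad|y_k|\le\delta$$
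with some $\hat u_k\in K$, for every $k$ such that $u_1,\dots,u_k\in K$.

**Proof.** See Appendix C. ∎

Constant functions $\kappa_k$ prescribe a sequence of phases. Nonconstant ones let the phase act as a feedback that opposes convergence.

## 3 Illustrative example

Let $u=(z_1,z_2,z_3)$, $d=1$, $n'=0$, $\tau=1$, $f=0$ and $a=0$. At each jump, a rotating state sets the gains of a cyclic update:
$$u^+=M(\theta)u:=\big(\gamma z_3\sin2\pi\theta,\ z_1\cos2\pi\theta,\ z_2\cos2\pi\theta\big),\qquad\theta^+=\theta, \tag{7}$$
with $\gamma=1.1$. The average of $M$ is zero. Nevertheless, the reduced system is unstable, because the phases $0,0,\frac14$ multiply the first basis vector by $\gamma$.

### 3.1 Constant frequency

Let $\Omega$ be constant, which is a resonant case. Three consecutive angles $\psi_i=2\pi\theta_{k+i}$, $i=0,1,2$, satisfy $\psi_0+\psi_2\equiv2\psi_1$. Hence
$$|\cos\psi_0\cos\psi_1\sin\psi_2|\le\tfrac12|\cos\psi_1|\,(1+|\sin2\psi_1|)\le\tfrac12+\tfrac{2}{3\sqrt3}<0.9 .$$
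Each entry of $u$ reaches the first position within two jumps. From then on, its magnitude is multiplied by at most $0.99$ every three jumps. The origin is therefore globally exponentially stable, uniformly in $\varepsilon$ and $\Omega$. This shows that nonresonance cannot be dropped from Theorem 2.

### 3.2 State-dependent frequency

Let $\Omega(u)=1+\eta|u|^2$, with any $\eta>0$. Then
$$\Sigma(u,\theta)=1+\eta\gamma^2z_3^2\sin^22\pi\theta+\eta(z_1^2+z_2^2)\cos^22\pi\theta .$$
By Proposition 1 and Theorem 2, the origin is not SGPAS.

Practical attractivity fails as well. Assumption 4 holds on $K=\{se_i:1\le s\le2,\ i=1,2,3\}$, where the $e_i$ are the basis vectors. Let $\kappa_k=0$ on the first two segments. On the third, let $\kappa_k=\frac14$ for $s\le1.5$ and $\kappa_k=\frac18$ for $s>1.5$.

Apply Theorem 3 with $u_1=1.5e_3$. The map (7) permutes the axes. One round of three jumps multiplies $s$ by $\gamma+O(\delta)$ in the first case and by $\gamma/\sqrt2+O(\delta)$ in the second. It thus maps $[1.1,1.7]$ into an $O(\delta)$-neighborhood of $[1.16,1.65]$, and the same bounds hold at the intermediate jumps. Fixing a small $\delta$, we obtain for every small $\varepsilon$ a solution with $1.1\le|u|\le1.7$ forever.

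Random initial states are unlikely to reveal this. For a uniform phase $\vartheta$, we have $\mathbb E|M(\vartheta)u|^2\le0.605|u|^2$. Theorem 1(a) and Markov's inequality give, for any initial density,
$$\limsup_{\varepsilon\to0}\ \mathbb P\big(|u(N,N)|\ge0.9^N|u(0,0)|\big)\le0.75^N .$$

### 3.3 Frequency driven by a decaying state

Now add a slow state $w$ with $\dot w=0$ and $w^+=\lambda w$, where $0<\lambda<1$. Let $\Omega=1+w$, and let $\gamma>1$ be a parameter. Since $\Phi(\bar u_k)=1+\lambda^kw(0,0)$, the reduced system is exact if and only if $\lambda$ is transcendental. For such $\lambda$, the origin is not SGPAS for any $\gamma>1$.

In contrast, let $\lambda=i_0/i_1$ be rational, in lowest terms. The phase sequence is annihilated modulo one by $(\mathsf S-1)^2(i_1\mathsf S-i_0)$, where $\mathsf S$ is the shift. Over two rounds, an entry in the first position is multiplied by $\gamma^2$ times a product of six sines and cosines.

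This product has modulus one only if the six numbers $4\theta_k$ are integers with parities $0,0,1,0,0,1$. Applying the operator to these parities gives $i_0\equiv i_1\equiv0\pmod2$, which is impossible. By compactness, the modulus is at most some $\rho_\lambda<1$. Hence, for $1<\gamma<\rho_\lambda^{-1/2}$, the origin is globally exponentially stable uniformly in $\varepsilon$.

## 4 Conclusion

For the analytic systems considered here, integer relations among phase advances are the only obstruction to exactness. In their absence, the flows can be averaged, but every jump from the boundary layer manifold must be kept. Over finite horizons, typical solutions follow a Markov chain, while practical stability is decided by the worst sequence of phases. We have not characterized stability in the resonant case, obtained convergence rates in Theorem 1, or treated several phases that enter the slow flow.

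## A Proof of Theorem 1

### A.1 Equidistribution of nested oscillations

Let $D\ge1$, and let $\mathcal P$ be a product of a Euclidean space and a torus, possibly a single point. A *nested system* of length $N$, with parameter $\mu\in\mathcal P$ and variable $p\in\mathbb R^D$, is an equation
$$\theta=\tfrac1\varepsilon\Gamma(\mu,p,\theta)+\Psi(\mu,p,\theta,\varepsilon)\quad\text{in }\mathbb T^N. \tag{A.1}$$
Here $\Gamma$ is $\mathbb R^N$-valued, $\Psi$ is $\mathbb T^N$-valued, both are analytic, and their $k$-th components do not depend on $\theta_k,\dots,\theta_N$. The solution $\theta^\varepsilon(\mu,p)$ is defined recursively.

**Lemma 1.** Suppose that no $m\cdot\Gamma$, with $m\in\mathbb Z^N\setminus\{0\}$, is a function of $\mu$ alone. Then there is a set $\mathcal P_0\subset\mathcal P$ of full measure such that, whenever $\mu_j\to\mu\in\mathcal P_0$ and $\varepsilon_j\to0^+$,
$$\int h(p,\theta^{\varepsilon_j}(\mu_j,p))\,dp\to\iint h(p,\theta)\,dp\,d\theta\qquad\text{for all }h\in C_c(\mathbb R^D\times\mathbb T^N).$$

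**Proof.** We use induction on $N$, the case $N=0$ being trivial. We isolate the slowest phases and magnify $p$ until they become parameters. This treatment of one scale at a time resembles reiterated homogenization [1]. We repeatedly use the fact that a nonzero analytic function on a connected manifold has a null zero set.

*Step 1: removing $\Psi$.* The map $\theta\mapsto\alpha=\theta-\Psi(\mu,p,\theta,\varepsilon)$ is a triangular, measure-preserving diffeomorphism of $\mathbb T^N$. Its inverse $T(\mu,p,\alpha,\varepsilon)$ is analytic and triangular. Equation (A.1) becomes $\alpha=\hat\Gamma/\varepsilon$, where $\hat\Gamma=\Gamma(\mu,p,T)$ and $\hat\Gamma_k$ does not depend on $\alpha_k,\dots,\alpha_N$.

The functions $h(p,T(\mu_j,p,\alpha,\varepsilon_j))$ converge uniformly to a function with the same integral as $h$. It therefore suffices to prove the claim for $\alpha$.

*Step 2: isolating the slowest phases.* Let $V_0\subset\mathbb R^N$ be the span of the integer vectors $m$ for which $m\cdot\Gamma$ does not depend on $\theta$. It contains $e_1$, so $r:=\dim V_0\ge1$. Put $V_k=V_0+\operatorname{span}(e_1,\dots,e_k)$. The successive quotients of the lattices $V_k\cap\mathbb Z^N$ are torsion-free. Hence $\mathbb Z^N$ has a basis $m_1,\dots,m_N$ such that each of these lattices is generated by an initial segment.

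For $i>r$, let $k$ be the first index with $m_i\in V_k$. Then $\dim V_{k-1}=i-1$. The function $m_i\cdot\hat\Gamma$ depends on $\alpha$ only through $\alpha_1,\dots,\alpha_{k-1}$, and these are integer combinations of $m_1\cdot\alpha,\dots,m_{i-1}\cdot\alpha$. In the torus coordinates $\xi=(m_i\cdot\alpha)_{i\le r}$ and $\zeta=(m_i\cdot\alpha)_{i>r}$, we thus obtain
$$\xi=\tfrac1\varepsilon A(\mu,p),\qquad\zeta=\tfrac1\varepsilon B(\mu,p,\xi,\zeta,\varepsilon), \tag{A.2}$$
where each component of $B$ involves only earlier components of $\zeta$. Two properties hold.

- (P1) For $l\in\mathbb Z^r\setminus\{0\}$, we have $\partial_p(l\cdot A)\not\equiv0$, by hypothesis.
- (P2) For $m\in\mathbb Z^{N-r}\setminus\{0\}$, the function $m\cdot B|_{\varepsilon=0}$ depends on $(\xi,\zeta)$, by the definition of $V_0$.

*Step 3: magnification.* Take the new parameter $\nu=(\mu,p,\xi_0)\in\mathcal P':=\mathcal P\times\mathbb R^D\times\mathbb T^r$ and the new variable $s\in\mathbb R^D$. Define
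$$\Xi(\nu,s,\varepsilon)=\xi_0+\frac{A(\mu,p+\varepsilon s)-A(\mu,p)}{\varepsilon},\qquad B'(\nu,s,\zeta,\varepsilon)=B(\mu,p+\varepsilon s,\Xi,\zeta,\varepsilon).$$
Both maps are analytic at $\varepsilon=0$, where $\Xi=\xi_0+\partial_pA(\mu,p)s$. With $\Gamma'=B'|_{\varepsilon=0}$, the equation
$$\zeta=\tfrac1\varepsilon\Gamma'+\tfrac1\varepsilon(B'-\Gamma') \tag{A.3}$$
is a nested system of length $N-r$. Denote its solution by $\zeta^\varepsilon(\nu,s)$. When $\xi_0=A(\mu,p)/\varepsilon$, the pair $(\Xi,\zeta^\varepsilon)$ is exactly the solution of (A.2) at $(\mu,p+\varepsilon s)$.

We check the hypothesis of the lemma for (A.3). By (P1), for almost every $(\mu,p)$ all the vectors $\partial_p(l\cdot A)$, $l\ne0$, are nonzero. By Kronecker's theorem, $s\mapsto\partial_pA(\mu,p)s$ then has dense image in $\mathbb T^r$. If $m\cdot\Gamma'$ is a function of $\nu$ alone, it follows that $m\cdot B(\mu,p,\cdot,\cdot,0)$ is constant for these $(\mu,p)$. By continuity this holds for all $(\mu,p)$, and (P2) gives $m=0$.

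The induction hypothesis now provides a set $\mathcal P_0'\subset\mathcal P'$ of full measure. Let $\mathcal P_0$ consist of those $\mu$ for which the slice of $\mathcal P'_0$ has full measure and no $l\cdot A(\mu,\cdot)$, $l\ne0$, is constant. By (P1) and Fubini's theorem, $\mathcal P_0$ has full measure.

*Step 4: passing to the limit.* Let $\mu_j\to\mu\in\mathcal P_0$, and let $(\xi_j(p),\zeta_j(p))$ solve (A.2) for $(\mu_j,\varepsilon_j)$. By trigonometric approximation, it suffices to prove
$$I_j:=\int h(p)\,e(l\cdot\xi_j(p)+m\cdot\zeta_j(p))\,dp\to0$$
for $0\le h\in C_c(\mathbb R^D)$ and $(l,m)\neq0$.

Suppose $m=0$. The critical set of $l\cdot A(\mu,\cdot)$ is closed and null. Approximate $h$ in $L^1$ by smooth functions compactly supported outside that set. For each of these, one integration by parts gives an integral of order $\varepsilon_j$. Thus $I_j\to0$. Consequently,
$$\text{the image of }h(p)\,dp\text{ under }p\mapsto(p,\xi_j(p))\text{ converges weakly to }h(p)\,dp\,d\xi_0. \tag{A.4}$$

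Suppose $m\ne0$. Fix $0\le\rho\in C_c(\mathbb R^D)$ with integral one, and set
$$J_j(p,\xi_0)=\int\rho(s)\,e\big(l\cdot\Xi(\nu,s,\varepsilon_j)+m\cdot\zeta^{\varepsilon_j}(\nu,s)\big)\,ds,\qquad\nu=(\mu_j,p,\xi_0).$$
Replace $p$ by $p+\varepsilon_js$ in $I_j$ and average over $s$. Uniform continuity of $h$ gives
$$I_j=\int h(p)J_j(p,\xi_j(p))\,dp+o(1).$$

Call $(p,\xi_0)$ good if $(\mu,p,\xi_0)\in\mathcal P_0'$. By the induction hypothesis, $J_j$ tends to zero along every sequence of points converging to a good point, and the same holds along subsequences of $j$. Hence, given $\delta>0$, every good point has an open neighborhood on which $|J_j|\le\delta$ for all large $j$.

Finitely many such neighborhoods cover all but $\delta$ of the mass of $h\,dp\,d\xi_0$. Since their union is open and $|J_j|\le1$, (A.4) gives $\limsup|I_j|\le\delta\int h+\delta$. Let $\delta\to0$. ∎

**Remark 1.** Lemma 1 fails for smooth data, even if every $m\cdot\Gamma$, $m\neq0$, has a null critical set. Let $\sigma:\mathbb T\to\mathbb R$ be smooth, with finitely many critical points and with $\sigma(\theta)=\theta$ on $[\frac14,\frac34]$. For $p\in\mathbb R$, set $\theta_k=p^k/\varepsilon$ for $k=1,2,3$, and
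$$\theta_4=\big(p\sigma(\theta_3)+p^3\sigma(\theta_1)-2p^2\sigma(\theta_2)\big)/\varepsilon .$$
The event $\theta_1,\theta_2,\theta_3\in[\frac14,\frac34]$ has limiting probability $\frac18$. On it, put $n_k=p^k/\varepsilon-\theta_k\in\mathbb Z$. Expanding the integer $n_1n_3-n_2^2$ gives $\theta_4\equiv\theta_1\theta_3-\theta_2^2$, so the phases do not equidistribute. Identities of this kind are familiar from generalized polynomials [3].

### A.2 Analysis of the flows

Each interval of flow can amplify errors by a factor of order $1/\varepsilon$, so we need averaging to high order. The construction is classical [12]. We give the details because we need analytic coefficients away from the manifold too.

**Lemma 2.** Let Assumptions 1–3 hold and let $L\ge3$ be an integer. There are maps $Z_\varepsilon$, $\varphi^\varepsilon$, $\Phi^\varepsilon$, jointly analytic in their arguments and $\varepsilon$, with $Z_0=\mathrm{Id}_{\mathcal X}$, $\varphi^0=\varphi_\tau$ and $\Phi^0=\Phi$, such that the following hold uniformly on compact sets of initial states, for small $\varepsilon$.

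The flow in (2) exists on $[0,\tau]$, with $u(t)=\varphi_t(u(0))+O(\varepsilon)$ and $y(\tau)=O(\varepsilon)$. In the coordinates $(U,\Theta,Y)=Z_\varepsilon(x)$, its time-$\tau$ map differs by $O(\varepsilon^{L-2})$ in $C^1$ from
$$S_\varepsilon(U,\Theta,Y):=\big(\varphi^\varepsilon(U),\ \Theta+\tfrac1\varepsilon\Phi^\varepsilon(U),\ 0\big).$$

**Proof.** *Step 1: normal form.* We construct $Z_\varepsilon$ so that
$$\dot U=F(U,\varepsilon)+\varepsilon^LR_1,\qquad\varepsilon\dot\Theta=W(U,\varepsilon)+\varepsilon^LR_2,\qquad\varepsilon\dot Y=\tilde g(U,\Theta,Y,\varepsilon), \tag{A.5}$$
where $\tilde g|_{Y=0}=\varepsilon^LR_3$, all functions are analytic, and $(F,W,\tilde g)=(\bar f,\Omega,g)$ at $\varepsilon=0$. In case (ii), take $Z_\varepsilon=\mathrm{Id}$.

In case (i), let $\mathcal D=\Omega\partial_\theta+g\cdot\partial_y$. For an analytic function $h$ on $\mathcal X$, put $\bar h(u)=\int h(u,\theta,0)\,d\theta$. Let $y(s;x)$ solve $dy/ds=g(u,\theta+s,y)/\Omega(u)$ from $x$. Differentiation along (3) shows that $\mathcal Dw=\bar h-h$ for
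$$w(x)=\frac1{\Omega(u)}\Big[\int_0^\theta\big(\bar h(u)-h(u,s,0)\big)ds+\int_0^\infty\big(h(u,\theta+s,y(s;x))-h(u,\theta+s,0)\big)ds\Big].$$

To verify convergence and analyticity, fix a real point $x_0=(u_0,\theta_0,y_0)$. The return map $y\mapsto y(1;u,\theta,y)$ fixes $0$. By Assumption 2, it contracts in a suitable norm on a complex neighborhood of $(u_0,\theta_0,0)$. Some iterate of $y_0$ enters this neighborhood, and so does the same iterate for complex $x$ near $x_0$. Thus $y(s;x)$ is holomorphic and decays exponentially on a fixed complex neighborhood of $x_0$. The second integral converges uniformly there, so $w$ is analytic.

Now set
$$U=u+\sum_{k=1}^L\varepsilon^kw_k(x),\qquad\Theta=\theta+\sum_{k=1}^{L-1}\varepsilon^k\hat w_k(x),\qquad Y=y-\sum_{k=1}^{L-1}\varepsilon^k\chi_k(u,\theta),$$
with $F=\sum_{k<L}\varepsilon^kF_k(U)$ and $W=\sum_{k<L}\varepsilon^kW_k(U)$. Matching powers of $\varepsilon$ in the first two equations of (A.5) gives $W_0=\Omega$ and
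$$\mathcal Dw_{k+1}=F_k(u)-h_k\quad(k\ge0),\qquad\mathcal D\hat w_k=W_k(u)-\hat h_k\quad(k\ge1).$$
Here $h_k,\hat h_k$ are analytic functions determined at earlier steps, and $h_0=f$. Choose $F_k,W_k$ as their averages, and solve by the formula for $w$.

The condition on $\tilde g|_{Y=0}$ gives equations $\Omega\,\partial_\theta\chi_k=E\chi_k+\tilde h_k(u,\theta)$, with known analytic $\tilde h_k$. Since $1$ is not a Floquet multiplier, each has a unique periodic solution, which is analytic by variation of constants. Finally, $Z_\varepsilon$ has an analytic inverse near $\varepsilon=0$, because $Z_0=\mathrm{Id}$. This proves (A.5).

*Step 2: estimates on solutions.* Fix a compact neighborhood $K_1$ of the averaged trajectories on $[0,\tau]$, and let $V=Y^\top P(U,\Theta)Y$. Below, $C,c>0$ are constants independent of $\varepsilon$. For small $r>0$ and small $\varepsilon$, Assumption 2 gives
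$$\varepsilon\dot V\le-cV+C\varepsilon^{2L}\qquad\text{when }U\in K_1,\ V\le r.$$
In this region, the same quadratic form decays at rate at least $c/\varepsilon$ along the linear equation with matrix $\partial_Y\tilde g/\varepsilon$.

In the fast time, (A.5) is a regular perturbation of (3). By attractivity and compactness, all solutions under consideration enter $\{V<r\}$ within time $O(\varepsilon)$ and are uniformly bounded until then. They remain in that set while $U\in K_1$.

Let $\varphi_t^\varepsilon$ be the flow of $F(\cdot,\varepsilon)$. Gronwall's inequality gives $U(t)=\varphi^\varepsilon_t(U(0))+O(\varepsilon^L)$, so $U$ stays in $K_1$ up to time $\tau$. Therefore
$$|Y(t)|\le C(e^{-ct/\varepsilon}+\varepsilon^L), \tag{A.6}$$
and the transition matrix of $\partial_Y\tilde g/\varepsilon$ from time $s$ to time $t\ge s$ has norm at most $Ce^{-c(t-s)/\varepsilon}$.

Put $\varphi^\varepsilon=\varphi^\varepsilon_\tau$ and $\Phi^\varepsilon(U)=\int_0^\tau W(\varphi^\varepsilon_t(U),\varepsilon)\,dt$. Integrating the equation for $\Theta$ shows that the $C^0$ error is $O(\varepsilon^{L-1})$. The claims on $u$ and $y$ follow from $Z_\varepsilon=\mathrm{Id}+O(\varepsilon)$.

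*Step 3: estimates on derivatives.* Let $(\delta U,\delta\Theta,\delta Y)$ solve the variational equation from a unit vector, and put $Q=\max_{[0,\tau]}(|\delta U|+|\delta\Theta|)$. We have $|\partial_U\tilde g|+|\partial_\Theta\tilde g|\le C(|Y|+\varepsilon^L)$. Variation of constants and (A.6) give
$$|\delta Y(t)|\le Ce^{-ct/\varepsilon}+CQ\big(\tfrac t\varepsilon e^{-ct/\varepsilon}+\varepsilon^L\big).$$
Hence $|\delta Y|\le C(1+Q)$ on $[0,\tau]$, and $|\delta Y(\tau)|\le C\varepsilon^L(1+Q)$.

Without the remainders in (A.5), the pair $(\delta U,\delta\Theta)$ would be of order $1/\varepsilon$. The remainders change $\delta U$ by $O(\varepsilon^L(1+Q))$ and $\delta\Theta$ by $O(\varepsilon^{L-1}(1+Q))$. Thus $Q=O(1/\varepsilon)$, and the error in the derivative is $O(\varepsilon^{L-2})$. ∎

### A.3 Analysis of the jumps

Fix $N$ and a compact set of initial states $p$. Let $\bar u(t,j)$ be the reduced solution with the same initial slow state and with phases $\theta^\varepsilon_k(p)$. Lemma 2 and local Lipschitz continuity of $G$ give, by induction,
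$$u(t,j)=\bar u(t,j)+O(\varepsilon)\ \text{ up to }(N\tau,N),\qquad y(k\tau,k-1)=O(\varepsilon)\ \text{ for }k\le N. \tag{A.7}$$

Take $L=N+2$ and put $G_\varepsilon=Z_\varepsilon\circ G\circ Z_\varepsilon^{-1}$. Compare the true solution with the model that starts at $Z_\varepsilon(p)$ and alternates $S_\varepsilon$ and $G_\varepsilon$. For $N$ steps, both remain in a fixed compact set. Each step multiplies the error by $O(1/\varepsilon)$ and adds $O(\varepsilon^N)$. The error before the $k$-th jump is therefore $O(\varepsilon^{N+1-k})$. In particular, the model phases differ from $\theta_1^\varepsilon(p),\dots,\theta_N^\varepsilon(p)$ by $O(\varepsilon)$.

For free phases $\vartheta\in\mathbb T^{dN}$, define
$$(U_0,\Theta_0,Y_0)=Z_\varepsilon(p),\qquad(U_k,\Theta_k,Y_k)=G_\varepsilon(\varphi^\varepsilon(U_{k-1}),\vartheta_k,0).$$
These are analytic in $(p,\vartheta_1,\dots,\vartheta_k,\varepsilon)$, and $U_k=\bar u_k$ at $\varepsilon=0$. The model phases are the solution of
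$$\vartheta_{k+1}=\tfrac1\varepsilon\Phi(\bar u_k)+\Psi_k,\qquad\Psi_k:=\Theta_k+\frac{\Phi^\varepsilon(U_k)-\Phi(\bar u_k)}\varepsilon,\qquad0\le k<N. \tag{A.8}$$
Each $\Psi_k$ is analytic at $\varepsilon=0$. After lifting the initial phase to $\mathbb R^d$, (A.8) is a nested system of length $dN$ with no parameter.

### A.4 Conclusion

*Nonresonant case.* Lemma 1 applies to (A.8), and its conclusion carries over to the true phases. Approximating the density of $p$ in $L^1$ by continuous, compactly supported functions proves (a).

Next, apply the same conclusion to a nonnegative bump function supported near a given point $(p,\vartheta)$. For all small $\varepsilon$, the graph of $(\theta_1^\varepsilon,\dots,\theta_N^\varepsilon)$ must meet its support. Shrinking the support proves exactness.

*Resonant case.* A reduced solution restarted after a jump is again a reduced solution. Thus $\sum_km_k\cdot\Phi(\bar u_{k+j})$ equals the same constant for all $j\ge0$. Subtracting the identities for $j=1$ and $j=0$ gives a nontrivial relation with constant zero. We may therefore assume that the constant is zero and $m_q\ne0$. By (A.8),
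$$\sum_{k=0}^qm_k\cdot(\vartheta_{k+j+1}-\Psi_{k+j})=0\quad\text{in }\mathbb T,\qquad0\le j<N-q .$$

Every limit point $(p,\vartheta)$ satisfies these equations with $\varepsilon=0$. The $j$-th equation has gradient $m_q\neq0$ in $\vartheta_{q+j+1}$ and involves no later phase. The equations thus define a submanifold of $\mathcal X\times\mathbb T^{dN}$ of codimension $N-q$. For $N>q+\dim\mathcal X$, its dimension is less than $dN$, so its projection to $\mathbb T^{dN}$ is null. This proves (b) and excludes exactness. ∎

## B Proof of Theorem 2

*Sufficiency.* Let $K$ and $\delta$ be given, and let $\Delta\ge1$ bound $|u|_{\mathcal A}$ on $K$. Define the compact set
$$K'=\Big(K\cup G\big(\{x:|u|_{\mathcal A}\le\beta(\Delta,0)+1,\ |y|\le1\}\big)\Big)\cap\{x:|u|_{\mathcal A}\le\Delta\}.$$
Choose $\delta'\in(0,\frac12]$ with $\beta(2\delta',0)+\delta'\le\delta$, and then $N\ge1$ with $\beta(\Delta,N\tau+N)\le\delta'$.

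By (A.7), for small $\varepsilon$ every solution from $K'$ stays within $\delta'$ of a reduced solution up to $(N\tau,N)$, and has $|y|\le1$ before its $N$-th jump. Hence (1) holds on this horizon, and $x(N\tau,N)\in K'$ with $|u(N\tau,N)|_{\mathcal A}\le2\delta'$.

Repeating the argument from that point shows that the solution is complete. It also gives $|u|_{\mathcal A}\le\beta(2\delta',0)+\delta'\le\delta$ at all later times.

*Necessity.* Fix a reduced solution $\bar u$, a time $(t,j)$ in its domain, and $N>j$. By Theorem 1 and (A.7), there are initial states $p^\varepsilon\to(\bar u(0,0),0,0)$ whose solutions satisfy $u(t,j)\to\bar u(t,j)$. For each $\delta>0$, these solutions satisfy (1) when $\varepsilon$ is small. Letting $\varepsilon\to0$ and then $\delta\to0$ gives $|\bar u(t,j)|_{\mathcal A}\le\beta(|\bar u(0,0)|_{\mathcal A},t+j)$. ∎

## C Proof of Theorem 3

We use the standard graph transform argument for strongly expanding maps; compare the horizontal curves in [4]. Assume $\delta\le1$.

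*Choice of balls.* For each $u\in K$, analyticity implies that $\partial_\theta\Sigma(u,\cdot)$ is invertible on a dense set. Compactness and uniform continuity then give $c>0$ and $\ell\in(0,\delta/4]$ with the following property. For each $(u,\theta^*)\in K\times\mathbb T^d$, there are a closed ball $\mathcal B$ of radius $\ell$, contained in the $\delta/2$-neighborhood of $\theta^*$, and a matrix $J$ such that
$$\|J^{-1}\|\le1/c,\qquad\|\partial_\theta\Sigma(u,\cdot)-J\|\le c/4\ \text{ on }\mathcal B. \tag{C.1}$$

*The return map.* Use the coordinates of Lemma 2 with $L=3$. Let $(U,\Theta,Y)\mapsto(U',\Theta',Y')$ send the state before one jump to the state before the next. On $\{|U|_K\le1,\ |Y|\le1\}$, Lemma 2 gives
$$\|D(U',Y')\|\le C,\qquad Y'=O(\varepsilon),\qquad\varepsilon D\Theta'=D(\Phi\circ G_1)+O(\varepsilon). \tag{C.2}$$

Call a *flat disc* the graph of a $C^1$ map $\Theta\mapsto(U,Y)$ over a closed ball of radius $d+1$ in the lifted phase space $\mathbb R^d$, on which both $|Y|$ and the norm of the derivative are at most $\sqrt\varepsilon$. Since $Z_\varepsilon=\mathrm{Id}+O(\varepsilon)$ in $C^1$, the image of $\{u_1\}\times\mathbb R^d\times\{0\}$ contains a flat disc $\mathcal F_1$.

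*Induction.* Suppose that the flat disc $\mathcal F_k$ contains a point whose original slow coordinate $\hat u_k$ lies in $K$. On all of $\mathcal F_k$ we then have
$$|u-\hat u_k|+|y|+|\theta-\Theta|=O(\sqrt\varepsilon).$$
Take $\mathcal B$ and $J$ from (C.1) for $(\hat u_k,\kappa_k(\hat u_k))$, and lift $\mathcal B$ into the domain of $\mathcal F_k$. For small $\varepsilon$, the three inequalities of the theorem hold on the part of $\mathcal F_k$ over $\mathcal B$.

By (C.1) and (C.2), the derivative of $\Theta\mapsto\varepsilon\Theta'$ along this part is within $c/2$ of $J$. By the contraction mapping proof of the inverse function theorem, this map is injective and covers a ball of radius $c\ell/2$. Its inverse has derivative of norm at most $2/c$.

Thus $\Theta'$ covers a ball of radius $c\ell/(2\varepsilon)\ge d+1$, over which $(U',Y')$ is a graph with slope $O(\varepsilon)$ and $Y'=O(\varepsilon)$. The image therefore contains a flat disc $\mathcal F_{k+1}$. None of the smallness conditions on $\varepsilon$ depends on $k$, $u_1$ or the functions $\kappa_k$.

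*Conclusion.* Pull the discs back to $\mathcal F_1$ along these inverse branches. This gives a decreasing sequence of nonempty compact sets. If the construction never stops, any point of their intersection provides $\theta_1$. Otherwise, some $\mathcal F_k$ has no point with slow coordinate in $K$. Any point of its pullback then satisfies the inequalities at the first $k-1$ jumps and has $u_k\notin K$, as required. ∎
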